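# Optimality of Uniform Exploration in the Reduction of Contextual Bandits to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic contextual bandits with $K$ actions and $T$ rounds are studied when the policy class is accessed through a supervised learner of which only a performance guarantee is known. Given an online cost-sensitive classifier with regret $\sqrt{dn}$ on $n$ examples, uniform exploration achieves regret $O((K^2dT^2)^{1/3})$. The main result shows that this rate is optimal, up to a factor of order $(\log K)^{1/3}$, unless the number of calls to the classifier is exponential in $d/\log K$. For fixed $K$ and large $d$, the number of calls needed to improve on $T^{2/3}$ is $T^{\Theta(d)}$. The lower bound holds for independent and identically distributed data. It extends to batch learners and to algorithms that can inspect individual policies. In contrast, an online square-loss regressor for the scaled indicators of the policies is shown to yield regret $O(\sqrt{KdT\log T})$, with at most one update per round and without realizability.

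## I. Introduction

Contextual bandits are a basic model of learning from partial feedback. In each round, an algorithm observes a context, selects one of $K$ actions, and observes the loss of that action only. In the agnostic formulation, it is compared with the best policy in a class $\Pi$, and no model of the losses is assumed. The algorithm EXP4 achieves regret $O(\sqrt{KT\log|\Pi|})$ over $T$ rounds, but it enumerates the class [1]. For this reason, contextual bandits are usually reduced to supervised learning [2]–[6].

Two families of reductions attain regret of order $\sqrt T$. The first uses an exact optimizer of cost-sensitive classification problems over $\Pi$ [3], [4]. It has recently been extended to adversarial losses with stochastic contexts [7] and to first-order bounds [8]. The second uses any online or offline regression algorithm with a square-loss guarantee [5], [6]. It places no condition on how that algorithm works, but it assumes realizability, that is, that the mean losses belong to the regression class. Under misspecification, its bounds contain a term linear in $T$ [9].

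### A. Motivation

Exact optimization is a much stronger requirement than learning. Some classes have efficient, nearly optimal online learners although optimizing over them is NP-hard [10]. Practical systems also replace the optimizer by online learners. An example is Online Cover, which was introduced in [4] without a regret analysis and evaluated at length in [11]. It is therefore natural to ask whether an arbitrary good classifier can be turned efficiently into an agnostic bandit algorithm with regret of order $\sqrt T$, as a regressor can in the realizable case.

The standard reduction that accepts an arbitrary classifier is uniform exploration [2], [12], [13], whose regret is of order $T^{2/3}$. No efficient improvement appears to be known, and existing lower bounds do not exclude one. The bound in [4] concerns the support of the solutions to one convex program. The bounds in [14] and [15] concern full-information online learning from optimization oracles, whereas here the full-information problem is solved by assumption.

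### B. Contributions

This paper answers the question in the negative. Uniform exploration is optimal, up to a factor of order $(\log K)^{1/3}$, among efficient black-box reductions to classification. The reductions may run many copies of the classifier, rewind them, and feed them repeated, reweighted, or fabricated examples.

As in lower bounds for boosting [16] and for oracle-efficient estimation [17], the proof builds an oracle that reveals as little as its guarantee permits. The new element is a learner that knows nothing about a hidden sparse policy, and yet competes with it, with overwhelming probability, on every sequence that can be assembled from limited bandit feedback.

Section II defines the two types of oracle. Section III proves the lower bound. Section IV shows that the exponential number of calls is the right threshold and that access to individual policies does not help. Section V shows that regression oracles do admit an agnostic reduction with regret $\tilde O(\sqrt T)$. Section VI closes with the limits of these results.

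## II. Agnostic Contextual Bandits

Let $\mathcal X$ be a finite set of *contexts* and let $\mathcal A=\{0,\dots,K-1\}$, with $K\ge2$, be the set of *actions*. The set of probability vectors on $\mathcal A$ is denoted by $\triangle(\mathcal A)$, and relative entropy by $D(\cdot\|\cdot)$. Logarithms are natural unless a base is shown.

A *policy* is a map $\pi:\mathcal X\to\mathcal A$. A *randomized policy* $u$ assigns a vector $u_x\in\triangle(\mathcal A)$ to each context $x$. Policies are identified with randomized policies whose values are point masses.

An *environment* is a probability law for a sequence $(x_t,\ell_t)\in\mathcal X\times[0,1]^{\mathcal A}$, $t=1,\dots,T$, drawn independently of the algorithm. In round $t$, the algorithm observes $x_t$, chooses $a_t$, and observes $\ell_t(a_t)$. Its regret with respect to a class $\Pi$ of policies is
$$
\mathsf R_T\triangleq\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big).
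$$

### A. Classification Oracles

Let $\sigma=((z_1,c_1),\dots,(z_n,c_n))$ be a sequence in $\mathcal X\times\mathbb R^{\mathcal A}$, and let $\sigma_i$ be its prefix of length $i$. A *learner* $O$ maps each such sequence to a randomized policy $O(\sigma)$. Define
$$
\mathsf L_\sigma(u)\triangleq\sum_{i=1}^n\langle c_i,u_{z_i}\rangle,\qquad
\mathsf L_\sigma(O)\triangleq\sum_{i=1}^n\langle c_i,O(\sigma_{i-1})_{z_i}\rangle,\qquad
V(\sigma)\triangleq\sum_{i=1}^n\|c_i\|_\infty^2 .
$$

**Definition 1 (Classification Oracle).** A learner $O$ is a classification oracle for $\Pi$ with rate $d\ge1$ if, for all $\sigma$ and all $\pi\in\Pi$,
$$
\mathsf L_\sigma(O)-\mathsf L_\sigma(\pi)\le\sqrt{d\,V(\sigma)}.\tag{1}
$$

Exponential weights with an adaptive step size has rate $O(\log(2|\Pi|))$. The guarantee in (1) adapts to the scale of the costs, so importance weights are allowed. The output of $O$ need not be a mixture of policies in $\Pi$.

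**Definition 2 (Reduction).** A reduction with budget $M$ is a randomized bandit algorithm that is given $\mathcal X$, $K$, $T$, $d$, and the value of $O$ at the empty sequence, but not $\Pi$. In one *call*, it takes the empty sequence or a sequence formed in an earlier call, appends an arbitrary pair $(z,c)$, and receives the entire table of $O$ at the new sequence. It makes at most $M$ calls, whatever the answers. All other computation is free.

The following bound for uniform exploration is folklore.

**Lemma 1.** *If $T\ge K^2d$, there is a reduction with budget $T$ such that $\mathsf R_T\le2(K^2dT^2)^{1/3}$ for every class, every classification oracle with rate $d$, and every environment.*

*Proof:* See Appendix A. ∎

### B. Regression Oracles

A *regressor* maps each sequence of triples $(z_i,a_i,y_i)\in\mathcal X\times\mathcal A\times[-1,1]$ to a function $\mathcal X\times\mathcal A\to[-1,1]$. Let $\hat y_i$ be the value at $(z_i,a_i)$ of the function obtained from the first $i-1$ triples.

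**Definition 3 (Regression Oracle).** A regressor is a regression oracle for $\Pi$ with rate $d\ge1$ if, for all sequences of length $n\le T$, all $\pi\in\Pi$, and all $w\in[0,1]$,
$$
\sum_{i=1}^n(\hat y_i-y_i)^2-\sum_{i=1}^n\big(w\,\mathbb 1\{\pi(z_i)=a_i\}-y_i\big)^2\le d.\tag{2}
$$

This is the oracle of [5], applied to the scaled indicators of the policies. These functions are not assumed to describe the losses. Since the square loss is exp-concave on $[-1,1]$, exponential weights over $\Pi$ and a grid of values of $w$ has rate $O(\log(2T|\Pi|))$ [18].

## III. The Lower Bound for Classification Oracles

Let
$$
\kappa\triangleq1+\log K,\qquad s\triangleq\frac{d}{5000\,\kappa},\qquad \xi\triangleq\Big(\frac{sK^2}{T}\Big)^{1/3}.
$$
The numerical constants have not been optimized.

**Theorem 1.** *Assume that $s\ge1$ and $T\ge20K^2d$, and let $|\mathcal X|=T^2$. For every reduction with budget*
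$$
M\le\frac18\Big(\frac{T}{sK^2}\Big)^{s/3}=\frac{\xi^{-s}}8,\tag{3}
$$
*there exist a class $\Pi$, a classification oracle for $\Pi$ with rate $d$, and an environment such that*
$$
\mathsf R_T\ge\frac1{256}\big(sK^2T^2\big)^{1/3}=\frac{\xi T}{256}.\tag{4}
$$
*In this environment, the rounds are independent and identically distributed, the contexts are uniform, and the Bayes-optimal policy belongs to $\Pi$.*

The proof rests on a family of environments, a family of oracles, and three lemmas. Set $\varepsilon\triangleq\xi/4$ and $\alpha\triangleq\sqrt d/6$. The assumptions give $\xi^3\le(10^5\kappa)^{-1}\le e^{-12}$, and hence
$$
\xi\le e^{-4},\qquad \varepsilon T=\frac{sK^2}{4\xi^2}\ge e^8,\qquad\alpha\ge4.\tag{5}
$$

### A. The Environments

For a policy $h$, the environment $\mathcal E_h$ has independent rounds with uniform contexts. Action $0$ always has loss $1/2$. An action $a\neq0$ has loss $0$ if $a=h(x_t)$, and otherwise has an independent Bernoulli loss with mean $3/4$.

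In every context $x$, the mean loss of each action other than $h(x)$ exceeds that of $h(x)$ by at least $1/4$. Thus, $h$ is Bayes-optimal. Call round $t$ a *mistake* if $a_t\ne h(x_t)$. If $h\in\Pi$, then
$$
\mathsf R_T\ge\tfrac14\,\mathbb E[\text{number of mistakes}].\tag{6}
$$

Define $\nu\in\triangle(\mathcal A)$ by $\nu(0)=1-\varepsilon$ and $\nu(a)=\varepsilon/(K-1)$ for $a\neq0$. A policy is *drawn from the prior* if its values are independent with law $\nu$.

### B. The Oracles

The first lemma is a variant of the scale-free analysis of follow-the-regularized-leader in [19].

**Lemma 2.** *Let $\mathcal X$ and $\mathcal A$ be any finite sets and let $\alpha\ge4$. Let $\varphi:\triangle(\mathcal A)\to[0,\infty)$ be continuous and $1$-strongly convex with respect to $\|\cdot\|_1$, and set $\Phi(u)\triangleq\sum_x\varphi(u_x)$. Let $B(\sigma)$ minimize $\mathsf L_\sigma(u)+\alpha^{-1}\sqrt{V(\sigma)}\,\Phi(u)$, or minimize $\Phi$ if $V(\sigma)=0$. Then, for all $\sigma$ and all randomized policies $u$,*
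$$
\mathsf L_\sigma(B)-\mathsf L_\sigma(u)\le\Big(\frac{\Phi(u)}\alpha+\sqrt2\,\alpha\Big)\sqrt{V(\sigma)}.
$$

*Proof:* See Appendix B. ∎

From here on, $B$ denotes the learner of Lemma 2 with
$$
\varphi(p)=4\kappa\|p-\nu\|_r^2,\qquad r=1+1/\kappa.\tag{7}
$$
This choice is admissible. For $r\in(1,2]$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ [20]. Moreover, $\|v\|_1\le K^{1/(\kappa+1)}\|v\|_r\le e\|v\|_r$. Hence, the modulus of $\varphi$ with respect to $\|\cdot\|_1$ is at least $8/e^2>1$. Note that $B$ does not depend on $h$.

**Definition 4 (Exposure).** A sequence $\sigma$ exposes the policy $h$ if $\mathsf L_\sigma(B)-\mathsf L_\sigma(h)>3\alpha\sqrt{V(\sigma)}$.

Let $O_h(\sigma)=h$ if some prefix of $\sigma$, possibly $\sigma$ itself, exposes $h$, and let $O_h(\sigma)=B(\sigma)$ otherwise. Before the first exposure, the regret of $O_h$ against $h$ is at most $3\alpha\sqrt{V(\sigma)}$. The example that causes the exposure adds at most $2\sqrt{V(\sigma)}$, and later examples add nothing. Therefore, for all $\sigma$,
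$$
\mathsf L_\sigma(O_h)-\mathsf L_\sigma(h)\le(3\alpha+2)\sqrt{V(\sigma)}\le\sqrt{dV(\sigma)}.\tag{8}
$$
That is, $O_h$ is a classification oracle for $\{h\}$ with rate $d$.

The next lemma shows that partial knowledge of $h$ is not enough to expose it.

**Lemma 3.** *Let the values $h(x)$ be independent with laws $\mu_x$ such that*
$$
\mu_x(0)\ge1-\xi\ \text{ for all }x,\qquad\text{and}\qquad\sum_x\|\mu_x-\nu\|_1^2\le2s.\tag{9}
$$
*Then every fixed sequence exposes $h$ with probability at most $\xi^s$.*

*Proof:* See Appendix C. ∎

The squared norm in (9) is the reason for the choice (7). One exploratory action moves the posterior of $h$ by an amount of order $\varepsilon/K$ in relative entropy, but only of order $(\varepsilon/K)^2$ in squared norm. Consequently, on the order of $sK^2/\varepsilon^2$ explorations are tolerated. Equating this number with $\varepsilon T$ produces the rate in (4).

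Call an algorithm *blind* if its only access to $h$ is the feedback from $\mathcal E_h$. It may use any randomness that is independent of $h$ and of the environment. Let $m\triangleq\lceil\varepsilon T/2\rceil$. Let $\tau$ be the round of the $m$-th nonzero action, with $\tau=T$ if there is no such round.

**Lemma 4.** *Let $h$ be drawn from the prior, and consider a blind algorithm that forms at most $M$ sequences. Conditionally on $x_1,\dots,x_T$ being distinct:*

*(a) with probability at least $7/8$, at least $\xi T/16$ of the rounds $t\le\tau$ are mistakes; and*

*(b) with probability at least $1-M\xi^s$, no sequence formed before $a_\tau$ is chosen exposes $h$.*

*Proof:* See Appendix D. ∎

### C. Proof of the Lower Bound

*Proof of Theorem 1:* Draw $h$ from the prior. Run the reduction twice in $\mathcal E_h$ with the same contexts, losses, and internal randomness, once with the oracle $O_h$ and once with $B$. The second run is blind.

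Every nonempty prefix of a sequence formed in a call has itself been formed in a call. Hence, the two runs coincide until a call forms a sequence that exposes $h$.

The contexts are distinct with probability at least $1-\binom T2/T^2\ge1/2$. Given this event, Lemma 4 and (3) show that the events in (a) and (b) both hold for the second run with probability at least $1/2$. In that case, the runs coincide through round $\tau$, so the first run also makes at least $\xi T/16$ mistakes. By (6), the regret of the first run, averaged over $h$, is at least
$$
\frac14\cdot\frac12\cdot\frac12\cdot\frac{\xi T}{16}=\frac{\xi T}{256}.\tag{10}
$$
Thus, some $h$ satisfies (4) with $\Pi=\{h\}$, and (8) shows that $O_h$ is a valid oracle. ∎

Lemma 1 and Theorem 1 match up to a factor of order $(\log K)^{1/3}$. They also determine the best exponent of $T$ available with polynomially many calls.

**Corollary 1.** *Fix $K$, an exponent $k\ge1$, and $d$ such that $s>3k$. As $T\to\infty$, the smallest worst-case regret of a reduction with budget $T^k$ is $\Theta(T^{2/3})$.*

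In particular, no analysis of Online Cover or of online bagging that uses only the guarantee (1) can improve on $T^{2/3}$. The same barrier applies to batch learning.

**Corollary 2.** *Theorem 1 remains true if the oracle is replaced by a batch learner whose expected excess risk over $\Pi$, from $n$ samples of any distribution on $\mathcal X\times[0,1]^{\mathcal A}$, is at most $\sqrt{d/n}$. The budget is then the total size of the samples submitted.*

*Proof:* On a sample $\sigma$ of size $n$, return the average of $O_h(\sigma_0),\dots,O_h(\sigma_{n-1})$, as in [21]. Taking expectations in (8) gives the required excess risk. This learner is simulated with at most $n$ calls to $O_h$, so the proof of Theorem 1 applies. ∎

## IV. Properties of the Lower Bound

### A. The Number of Calls

The obstruction in Theorem 1 concerns the number of calls and not the information held by the oracle. The following result applies the covering argument of [22], in the multiclass form used in [23], to a classification oracle.

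**Lemma 5.** *There is a reduction with budget $(KT+1)^d$ such that $\mathsf R_T\le\sqrt{2KdT\log(KT+1)}$ for every class, every classification oracle with rate $d$, and every environment.*

*Proof:* See Appendix E. ∎

Hence, for fixed $K$ and large $d$, a budget of $T^{O(d)}$ suffices for regret $\tilde O(\sqrt T)$, while a budget of $T^{\Omega(d)}$ is necessary even for regret $o(T^{2/3})$.

### B. Access to Individual Policies

In the proof of Theorem 1, the class is hidden and the oracle is built around the best policy. Neither feature is essential. An *indexed reduction* is a reduction for a list $\Pi=(\pi_1,\dots,\pi_N)$ that may also spend one call to obtain the table of any chosen $\pi_k$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $N=\lfloor e^{d/36}\rfloor$. For every indexed reduction with budget $M\le\frac18\min\{N,\xi^{-s}\}$, there exist a list of $N$ policies and a classification oracle for it with rate $d$ such that the regret, averaged over the environments $\mathcal E_{\pi_1},\dots,\mathcal E_{\pi_N}$, is at least $\xi T/256$.*

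*Proof:* See Appendix F. ∎

Here, a single oracle serves all $N$ environments, and its rate is that of exponential weights up to a constant. For instance, fix $K$ and an integer $k\ge1$, and let $d=36k\log T$, so that $N=T^k$. For large $T$, the quantity $\xi^{-s}$ exceeds $N$. Thus, $N/8$ calls leave the regret at $\Omega(T^{2/3})$, whereas $N$ calls allow EXP4 to be run.

## V. Interplay Between Classification and Regression

This section shows that the barrier disappears when (1) is replaced by (2).

**Theorem 3.** *Given a regression oracle for $\Pi$ with rate $d$, there is an algorithm that satisfies, in every environment,*
$$
\mathsf R_T\le5\sqrt{KdT\log_2(2T)}.
$$
*It runs at most $\log_2(2T)$ copies of the oracle. In each round, it makes at most one update and $O(K\log(2T))$ predictions and arithmetic operations.*

The algorithm combines three known devices: inverse gap weighting [24], [5], the exploration bonus of EXP4.P [25], and randomization between adjacent grid points as in calibration [26].

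Let $\Gamma\triangleq\log_2(2T)$, and let $J$ be the smallest nonnegative integer such that $2^J\ge\sqrt{T/(Kd\Gamma)}$. For $j=0,\dots,J$, set
$$
\lambda\triangleq\frac{2^{-J}}K,\qquad w_j\triangleq2^{j-J},\qquad p_j\triangleq\frac\lambda{w_j}=\frac{2^{-j}}K.
$$
One copy of the oracle is kept for each $j$. Round $t$ consists of four steps, in which the index $t$ is omitted from the auxiliary quantities.

1) Let $\hat y_j(a)$ be the prediction of copy $j$ at $(x_t,a)$, and set $q_j(a)=\max\{\hat y_j(a),0\}/w_j$.

2) For each action $a$, choose a probability vector $(\rho_j(a))_j$ as follows, and write $\bar p(a)=\sum_j\rho_j(a)p_j$ and $\bar q(a)=\sum_j\rho_j(a)q_j(a)$.
   - (i) If $q_0(a)\ge p_0$, put all the mass on $0$.
   - (ii) If $q_j(a)<p_j$ for all $j$, put all the mass on $J$.
   - (iii) Otherwise, let $j\ge1$ be the first index with $q_j(a)\ge p_j$. Split the mass between $j-1$ and $j$ so that $\bar p(a)=\bar q(a)$.

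3) Let $\hat p(a)=\max\{\bar p(a),\bar q(a)\}$. If $\sum_a\hat p(a)<1$, set $b=1$ and take any $P\in\triangle(\mathcal A)$ with $P\ge\hat p$. Otherwise, set $b=0$ and take $P\in\triangle(\mathcal A)$ on the segment from $\bar p$ to $\hat p$. Such a point exists because $\bar p(a)\le1/K$ for all $a$.

4) Play $a_t\sim P$. Select copy $j$ with probability $\rho_j(a_t)p_j/P(a_t)$, and no copy with the remaining probability. The selected copy receives $(x_t,a_t,y)$, where $y=1$ if $\hat y_j(a_t)<0$, and otherwise $y=y_j(a_t)$, with
$$
y_j(a)\triangleq\tfrac12\big(b-\ell_t(a)+w_j-w_0\big)\in[-\tfrac12,1].
$$

*Proof of Theorem 3:* If $J=0$, then $T\le Kd\Gamma$, and the bound follows from $\mathsf R_T\le T$. Assume that $J\ge1$. Then $T\ge2$ and $2^J<2\sqrt{T/(Kd\Gamma)}\le\sqrt{2T}$, which implies $J+1\le\Gamma$.

Fix $\pi\in\Pi$. Suppose that in round $t$ action $a$ is played and copy $j$ is updated. Write $f=w_j\mathbb 1\{\pi(x_t)=a\}$ and $\hat y=\hat y_j(a)$. The label satisfies $y\ge y_j(a)$. It also satisfies $2y\hat y-\hat y^2\le2y_j(a)w_jq_j(a)$, as is seen by considering each sign of $\hat y$. Therefore,
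$$
\begin{aligned}
(\hat y-y)^2-(f-y)^2&=(2yf-f^2)-(2y\hat y-\hat y^2)\\
&\ge w_j\Big[\mathbb 1\{\pi(x_t)=a\}\big(b-\ell_t(a)-w_0\big)-2q_j(a)y_j(a)\Big].
\end{aligned}\tag{11}
$$

Given the past and $(x_t,\ell_t)$, the pair $(a,j)$ occurs with probability $\rho_j(a)p_j$, and $p_jw_j=\lambda$. Let $v(a)\triangleq\sum_j\rho_j(a)q_j(a)(w_j-w_0)$. The conditional expectation of the right-hand side of (11), counted as zero when no copy is updated, is then $\lambda G_t$, where
$$
G_t\triangleq b-\ell_t(\pi(x_t))-w_0-\sum_a\bar q(a)\big(b-\ell_t(a)\big)-\sum_av(a).
$$
Applying (2) to copy $j$ with $w=w_j$, and summing over $j$, yields
$$
\mathbb E\sum_{t=1}^TG_t\le\frac{(J+1)d}\lambda.\tag{12}
$$

On the other hand,
$$
\langle P,\ell_t\rangle-\ell_t(\pi(x_t))=G_t+w_0+\sum_av(a)+\sum_a\big(\bar q(a)-P(a)\big)\big(b-\ell_t(a)\big).\tag{13}
$$
If $b=1$, the last sum is nonpositive because $P\ge\bar q$. If $b=0$, then $P\le\hat p$. In both cases, that sum is at most $\sum_a(\hat p(a)-\bar q(a))$.

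Furthermore, $v(a)+\hat p(a)-\bar q(a)\le2\lambda$ for every $a$:

- In case (i), $v(a)=0$ and $\hat p(a)=\bar q(a)$.
- In case (ii), $v(a)\le q_J(a)<\lambda$ and $\hat p(a)=\lambda$.
- In case (iii), $\hat p(a)=\bar q(a)$ and $v(a)\le w_j\bar p(a)\le w_jp_{j-1}=2\lambda$.

Since $w_0=K\lambda$, it follows from (12) and (13) that
$$
\mathsf R_T\le3K\lambda T+\frac{(J+1)d}{\lambda}\le3T2^{-J}+Kd\Gamma\,2^J\le5\sqrt{KdT\Gamma}.\qquad\blacksquare
$$

Theorems 1 and 3 together separate the two supervised problems.

**Corollary 3.** *Under the assumptions of Theorem 1, suppose that a deterministic procedure turns every classification oracle with rate $d$ into a regression oracle with rate $d'\geq 1$ for the same class. Suppose also that it makes at most $\xi^{-s}/(8\Gamma)$ calls along any sequence of at most $T$ triples. Then*
$$
d'\ge\frac{(s^2KT)^{1/3}}{1280^2\,\Gamma}.
$$

*Proof:* Combined with Theorem 3, the procedure is a reduction that satisfies (3). Hence, $5\sqrt{Kd'T\Gamma}\ge\xi T/256$, which is the claim. ∎

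## VI. Final Remarks

A worst-case guarantee for classification, online or batch, supports efficient reductions with regret of order $T^{2/3}$ and no better. A worst-case guarantee for square-loss regression supports regret $\tilde O(\sqrt T)$, even in the agnostic setting. The $\sqrt T$ bounds of [3] and [4] therefore depend on a property of exact optimizers that a learning guarantee does not imply.

The results have three limits. First, a factor of order $(\log K)^{1/3}$ separates Lemma 1 from Theorem 1. Second, the oracles in the lower bounds predict outside the convex hull of $\Pi$, so oracles required to predict inside it are not covered. Third, the lower bounds count calls, and they do not establish computational hardness for an explicit policy class.

## Appendix A: Proof of Lemma 1

Let $\gamma=(K^2d/T)^{1/3}\le1$. The reduction maintains one sequence $\sigma$, and $q_t$ denotes $O(\sigma)_{x_t}$ at the start of round $t$. With probability $1-\gamma$, it plays $a_t\sim q_t$. Otherwise, it plays a uniform action $a_t$ and appends $(x_t,\ell_t(a_t)e_{a_t})$ to $\sigma$, where $e_a$ is the $a$-th unit vector.

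The final sequence satisfies $\mathbb EV(\sigma)\le\gamma T$. By (1) and Jensen's inequality, for all $\pi\in\Pi$,
$$
\frac\gamma K\,\mathbb E\sum_t\big(\langle q_t,\ell_t\rangle-\ell_t(\pi(x_t))\big)=\mathbb E\big[\mathsf L_\sigma(O)-\mathsf L_\sigma(\pi)\big]\le\sqrt{d\gamma T}.
$$
Thus, $\mathsf R_T\le\gamma T+K\sqrt{dT/\gamma}=2(K^2dT^2)^{1/3}$. ∎

## Appendix B: Proof of Lemma 2

Write $g_i=\|c_i\|_\infty$, $V_i=V(\sigma_i)$, $\beta_i=\sqrt{V_i}/\alpha$, and $u^i=B(\sigma_{i-1})$. Let $F_i=\mathsf L_{\sigma_i}+\beta_i\Phi$, and let $F_i^\star$ be its minimum, so that $F_0^\star=0$.

The function $F_{i-1}$ is a sum over contexts of $\beta_{i-1}$-strongly convex functions, and it is minimized at $u^i$. Moreover, $\beta_i\ge\beta_{i-1}$ and $\Phi\ge0$. Hence, for every $u$, with $\delta=\|u_{z_i}-u^i_{z_i}\|_1\in[0,2]$,
$$
F_i(u)\ge F_{i-1}(u)+\langle c_i,u_{z_i}\rangle\ge F_{i-1}^\star+\langle c_i,u^i_{z_i}\rangle-\Big(g_i\delta-\frac{\beta_{i-1}}2\delta^2\Big).
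$$

The term in parentheses is nonpositive if $g_i=0$. Otherwise, it is at most $\alpha g_i^2/\sqrt{2V_i}$, by the following two cases:

- If $g_i^2\le V_{i-1}$, the term is at most $g_i^2/(2\beta_{i-1})$, and $V_i\le2V_{i-1}$.
- If $g_i^2>V_{i-1}$, the term is at most $2g_i\le4g_i^2/\sqrt{2V_i}$, and $\alpha\ge4$.

Minimize over $u$, sum over $i$, and use $g_i^2/\sqrt{V_i}\le2(\sqrt{V_i}-\sqrt{V_{i-1}})$. This gives $\mathsf L_\sigma(B)\le F_n^\star+\sqrt2\,\alpha\sqrt{V_n}$. The lemma follows from $F_n^\star\le F_n(u)$. ∎

## Appendix C: Proof of Lemma 3

Let $\Lambda=\log(1/\xi)\ge4$. The proof has two parts.

The first part shows that, for all $p,\mu\in\triangle(\mathcal A)$ with $\mu(0)\ge1-\xi$,
$$
\|p-\mu\|_1^2\le\frac{16}\Lambda D(p\|\mu).\tag{14}
$$
This is a weak form of the refinement of Pinsker's inequality in [27], and a direct proof is given for completeness. Let $\omega=1-p(0)$.

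If $\omega\ge\sqrt\xi$, then $\|p-\mu\|_1\le2\omega$, and so $\|p-\mu\|_1^2\le4\omega$. By the data processing inequality,
$$
D(p\|\mu)\ge\omega\log\frac\omega\xi+(1-\omega)\log(1-\omega)\ge\omega\Big(\frac\Lambda2-1\Big)\ge\frac{\omega\Lambda}4,
$$
which gives (14).

If $\omega<\sqrt\xi$, use $\|p-\mu\|_1\le2\sum_{a\ne0}|p(a)-\mu(a)|$ and the Cauchy–Schwarz inequality to obtain
$$
\|p-\mu\|_1^2\le4\sum_a\big(\sqrt{p(a)}-\sqrt{\mu(a)}\big)^2\sum_{a\ne0}\big(\sqrt{p(a)}+\sqrt{\mu(a)}\big)^2.
$$
The first sum is at most $D(p\|\mu)$, and the second is at most $2(\omega+\xi)\le4\sqrt\xi$. Since $\Lambda\sqrt\xi\le1$, this also gives (14).

The second part is a Chernoff bound. Fix $\sigma$ and write $V=V(\sigma)$. If $V=0$, then $\sigma$ exposes no policy. Otherwise, set
$$
\theta=\frac{\alpha\Lambda}{128\,\kappa\sqrt V},\qquad C_x=\sum_{i:\,z_i=x}c_i.
$$
Let $u$ be the randomized policy with $u_x(a)$ proportional to $\mu_x(a)e^{-\theta C_x(a)}$, and let $S=\sum_xD(u_x\|\mu_x)$. Since $\mathsf L_\sigma(h)=\sum_xC_x(h(x))$ is a sum of independent terms,
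$$
\log\mathbb E\,e^{-\theta\mathsf L_\sigma(h)}=-\theta\mathsf L_\sigma(u)-S.\tag{15}
$$
From (7), the inequality $\|\cdot\|_r\le\|\cdot\|_1$, (14), and (9),
$$
\Phi(u)\le8\kappa\sum_x\|u_x-\mu_x\|_1^2+8\kappa\sum_x\|\mu_x-\nu\|_1^2\le\frac{128\kappa}\Lambda S+\frac{\alpha^2}2,\tag{16}
$$
where $16\kappa s\le d/72=\alpha^2/2$ was used. Combining (15), Lemma 2, and (16) yields
$$
\log\mathbb E\,e^{\theta(\mathsf L_\sigma(B)-\mathsf L_\sigma(h))}\le\theta\sqrt V\Big(\frac{128\kappa S}{\alpha\Lambda}+\frac\alpha2+\sqrt2\,\alpha\Big)-S\le2\alpha\theta\sqrt V,
$$
because the terms in $S$ cancel. By Markov's inequality, the probability of exposure is at most
$$
e^{-\alpha\theta\sqrt V}=\xi^{d/(4608\kappa)}\le\xi^s.\qquad\blacksquare
$$

## Appendix D: Proof of Lemma 4

Fix distinct contexts $x_1,\dots,x_T$ and the randomness of the algorithm. Both are independent of $h$. Let $\mathcal F_t$ be generated by the feedback of the first $t$ rounds. The action $a_t$ and the event $\{t\le\tau\}$ are $\mathcal F_{t-1}$-measurable. So is every sequence formed after the feedback of round $t-1$ and before $a_t$ is chosen. Such a sequence is said to be formed in round $t$.

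The likelihood of the feedback factorizes over the contexts. Hence, given $\mathcal F_{t-1}$, the values $h(x)$ are independent. Their laws $\mu_x$ equal $\nu$, except at contexts where a nonzero action has been played. In particular, $\mu_{x_t}=\nu$.

*Proof of (a):* Let $Z$ be the number of rounds $t\le T$ with $h(x_t)\ne0$. It is binomial with mean $\varepsilon T$. Chebyshev's inequality and (5) give
$$
\mathbb P(Z<\varepsilon T/2)\le\frac4{\varepsilon T}\le4e^{-8}.
$$
Let $H$ be the number of rounds $t\le\tau$ with $a_t=h(x_t)\neq0$. At most $m\le\varepsilon T$ nonzero actions are played up to round $\tau$, and each equals $h(x_t)$ with conditional probability at most $\varepsilon$. Thus, $\mathbb EH\le\varepsilon^2T$, and
$$
\mathbb P(H>\varepsilon T/4)\le4\varepsilon\le e^{-4}.
$$
If $m$ nonzero actions are played, there are at least $m-H$ mistakes up to round $\tau$. Otherwise, $\tau=T$ and there are at least $Z-H$. Therefore, with probability at least $1-4e^{-8}-e^{-4}\ge7/8$, there are at least $\varepsilon T/4=\xi T/16$ mistakes.

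*Proof of (b):* Suppose that $a\neq0$ was played at $x$. By Bayes' rule, $\mu_x(a)=0$ if the loss was $1$, and $\mu_x(a)=4\nu(a)/(1+3\nu(a))$ if the loss was $0$. The other entries of $\nu$ are multiplied by a common factor, which is at least $1/(1+3\varepsilon)$. Hence,
$$
\mu_x(0)\ge\frac{1-\varepsilon}{1+3\varepsilon}\ge1-\xi,\qquad\|\mu_x-\nu\|_1=2|\mu_x(a)-\nu(a)|\le6\nu(a)\le\frac{12\varepsilon}K.
$$
On $\{t\le\tau\}$, at most $m-1\le\varepsilon T/2$ nonzero actions precede round $t$. Therefore,
$$
\sum_x\|\mu_x-\nu\|_1^2\le\frac{72\,\varepsilon^3T}{K^2}=\frac98s,
$$
and (9) holds.

For each $k$, the event that the $k$-th sequence is formed in round $t$ and that $t\le\tau$ belongs to $\mathcal F_{t-1}$. On this event, Lemma 3 bounds by $\xi^s$ the conditional probability that the sequence exposes $h$. These events are disjoint as $t$ varies. Summing over $t$ and then over $k\le M$ proves (b). ∎

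## Appendix E: Proof of Lemma 5

Let $c^a$ be the vector with entry $-1$ at $a$ and $+1$ elsewhere. Associate an expert with each set $\mathcal S$ of at most $d$ pairs $(t,a)$ whose rounds are distinct. There are at most $(KT+1)^d$ such sets.

In round $t$, let $\sigma$ list in chronological order the pairs $(x_{t'},c^a)$ with $(t',a)\in\mathcal S$ and $t'<t$. The expert recommends $a$ if $(t,a)\in\mathcal S$. Otherwise, it recommends the most likely action under $O(\sigma)_{x_t}$, with ties broken by index. Each sequence that arises corresponds to one of the sets $\mathcal S$, so all experts are simulated within the budget.

Fix $\pi\in\Pi$ and condition on all contexts and losses. Build $\mathcal S$ chronologically by adding $(t,\pi(x_t))$ whenever the most likely action differs from $\pi(x_t)$. At each addition, the oracle gives $\pi(x_t)$ probability at most $1/2$, so its regret against $\pi$ grows by at least $1$. After $k$ additions, (1) gives $k\le\sqrt{dk}$, that is, $k\le d$. Hence, one expert agrees with $\pi$ in every round.

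With $N'$ experts, EXP4 has expected regret at most $\sqrt{2KT\log N'}$ against each of them [28, Theorem 4.2]. Running it on these experts proves the lemma. ∎

## Appendix F: Proof of Theorem 2

The first part constructs the oracle. Given learners $O_1,\dots,O_N$, apply Lemma 2 with one context, the action set $\{1,\dots,N\}$, and $\varphi$ equal to the relative entropy with respect to the uniform law. This function is $1$-strongly convex by Pinsker's inequality, and it is at most $\log N\le\alpha^2$. At step $i$, give index $k$ the cost $\langle c_i,O_k(\sigma_{i-1})_{z_i}\rangle$, whose absolute value is at most $\|c_i\|_\infty$.

The *aggregate* outputs the mixture of the policies $O_k(\sigma)$ under the resulting weights. Its regret against each $O_k$ is at most $(1+\sqrt2)\alpha\sqrt{V(\sigma)}$. Its output at $\sigma$ depends on the learners only through their values at the prefixes of $\sigma$.

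For a list $(\pi_1,\dots,\pi_N)$, take the aggregate of $O_{\pi_1},\dots,O_{\pi_N}$. By (8), its regret against each $\pi_k$ is at most
$$
\big((4+\sqrt2)\alpha+2\big)\sqrt{V(\sigma)}\le6\alpha\sqrt{V(\sigma)}=\sqrt{dV(\sigma)}.
$$

The second part is a coupling. Draw $h,\pi_1,\dots,\pi_N$ independently from the prior, and draw an independent uniform index $I$. Condition on distinct contexts. Consider three runs in $\mathcal E_h$ with the same contexts, losses, and internal randomness:

1) The first run uses the list in which $\pi_I$ is replaced by $h$, together with the oracle of that list.
2) The second run uses the original list and its oracle.
3) The third run is the second with $O_{\pi_I}$ replaced by $B$. It stops if the table with index $I$ is requested.

In the first run, the list consists of independent draws from the prior, and the environment corresponds to a uniformly chosen member. It therefore suffices to bound the expected regret of this run.

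Call a call *critical* if it requests the table with index $I$ or forms a sequence that exposes $\pi_I$. The second run is independent of $I$, so it requests that table with probability at most $M/N\le1/8$. The third run does not involve $\pi_I$. By Lemma 3 with $\mu_x=\nu$, it forms a sequence that exposes $\pi_I$ with probability at most $M\xi^s\le1/8$. The second and third runs make the same calls up to and including the first critical one. Hence, the second run makes a critical call with probability at most $1/4$.

The second run is blind. By Lemma 4, with probability at least $7/8-1/8-1/4=1/2$, it satisfies the events in (a) and (b) and makes no critical call. In that case, the first and second runs coincide through round $\tau$. The computation in (10) then shows that the first run has expected regret at least $\xi T/256$. Some realization of the list attains this average. ∎
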